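# On verifying the Abadie constraint qualification for quadratic constraints of bounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract** The Abadie constraint qualification is regarded as hard to check, and is often replaced by stronger conditions requiring some constraint gradients to have constant rank. We show that, for quadratic and possibly nonconvex constraints, a bound on the rank suffices to check it exactly. Suppose the data are rational and the rank of the gradients never exceeds a fixed number, as happens when the number of constraints is fixed. Then, with any number of variables, one can decide in polynomial time whether the Abadie condition holds at a given point, around it, or on the whole feasible set, and whether a local error bound holds. The key is a constant rank characterization of the Abadie condition for polynomial constraints of any degree. We also prove that $m$ quadratic constraints in $n$ variables always admit a local Hölder error bound of order $(2n)^{-O(m)}$; for fixed $m\ge3$ and large $n$, the power $O(m)$ is optimal up to a constant factor. In contrast, deciding whether the Guignard condition holds around a point is coNP-hard for a certain fixed number of quadratic constraints.

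**Keywords** Nonlinear programming · Constraint qualifications · Constant rank · Quadratic constraints · Error bounds · Polynomial time

**Mathematics Subject Classification** 90C30 · 90C20 · 90C60 · 14P10

## 1 Introduction

We study the constraint system

$$C=\{x\in\mathbb R^n\mid f_i(x)=0,\ i\in I_1;\ f_i(x)\le0,\ i\in I_2\},\tag{1}$$

where $I_1$ and $I_2$ partition $\{1,\dots,m\}$ and the $f_i$ are real polynomials, not all constant. The system is *quadratic* if all the degrees are at most two. No convexity is assumed.

For $x\in C$, put $I_2(x):=\{i\in I_2\mid f_i(x)=0\}$. The *tangent* and *linearized* cones at $x$ are

$$T_C(x):=\{z\mid \exists\, t_\nu\downarrow0,\ z_\nu\to z\ \text{ with }\ x+t_\nu z_\nu\in C\},$$

$$\Gamma_C(x):=\{z\mid\langle\nabla f_i(x),z\rangle=0,\ i\in I_1;\ \langle\nabla f_i(x),z\rangle\le0,\ i\in I_2(x)\}.$$

Both are closed, and $T_C(x)\subset\Gamma_C(x)$.

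**Definition 1** The *Abadie constraint qualification* (ACQ) [1] holds at $x\in C$ if $T_C(x)=\Gamma_C(x)$. The *Guignard constraint qualification* (GCQ) [14] holds at $x$ if these cones have the same polar. Either condition holds *around* $\bar x\in C$ if it holds at all points of $C$ near $\bar x$.

GCQ at $x$ is equivalent to the existence of Lagrange multipliers for every smooth objective having a local minimum on $C$ at $x$ [12]. ACQ around $\bar x$ and GCQ around $\bar x$ correspond, respectively, to the *well-posedness* and *robustness* considered by Kruger, Minchenko and Outrata [21, Sect. 3].

Denote the constraint violation by

$$\varphi(x):=\max\{0;\ |f_i(x)|,\ i\in I_1;\ f_i(x),\ i\in I_2\}.$$

**Definition 2** System (1) has an *error bound of order* $\theta\in(0,1]$ at $\bar x\in C$ if, for some $\alpha>0$, one has $d(x,C)\le\alpha\varphi(x)^\theta$ for all $x$ near $\bar x$. When $\theta=1$, we speak of the *error bound property*.

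These definitions refer to the geometry of $C$, which is usually unknown. This has motivated sufficient conditions stated in terms of the gradients, such as the Mangasarian–Fromovitz constraint qualification (MFCQ) and Janin's constant rank condition [19]. Both imply the relaxed MFCQ (RMFCQ) of Minchenko and Stakhovski. It requires locally constant rank of the gradients of those active constraints whose linearizations vanish on $\Gamma_C(\bar x)$. In [21], RMFCQ is identified with the constant rank of the subspace component condition of [4] and is shown to imply the error bound property. Thus

$$\text{MFCQ}\Rightarrow\text{RMFCQ}\Rightarrow\text{error bound property}\Rightarrow\text{ACQ around }\bar x\Rightarrow\text{GCQ around }\bar x.\tag{2}$$

The reason given in [21] for working near the left end of this chain is the difficulty of checking ACQ and GCQ. We ask how far to the right one can go if the rank is allowed to vary but stays bounded.

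**Definition 3** The *rank* of system (1) is $r:=\max_{x\in\mathbb R^n}\operatorname{rank}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$.

Clearly $r\le m$, and the maximum is attained in every nonempty open set. In local questions, inactive constraints may be deleted before $r$ is computed.

Our main result is that, for quadratic systems of fixed rank, ACQ at $\bar x$, ACQ around $\bar x$ and the error bound property are decidable in polynomial time. The last condition in (2) is coNP-hard already for a fixed number of quadratic constraints. Complexity statements refer to the Turing model, with $\bar x$ and the coefficients rational and with $n$ and $m$ part of the input. The degree of our time bound grows rapidly with $r$, and we make no claim of practical efficiency.

The closest algorithmic results are those of Barvinok [5] and Grigoriev and Pasechnik [13] on the solvability of systems with a fixed number of quadratic constraints, and of Bienstock [8] on optimization over them. They concern the existence of a point. ACQ has a different form: *for every* direction in an $n$-dimensional space, subject to the linearized constraints, suitable feasible points must *exist*. Our main task is to remove this alternation of quantifiers. Section 5 shows that the corresponding step for GCQ around a point is impossible unless P = NP. Related work includes the theory of ACQ for convex inequalities [24], generic qualification conditions [10,15], and hardness results for other properties of polynomial programs [2]. We know of no earlier polynomial time test of ACQ for the class considered here.

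Section 2 characterizes ACQ by means of directions of constant rank. Section 3 turns this characterization into an algorithm. Section 4 treats error bounds, including the Hölder bound that remains available when all the conditions in (2) fail. Section 5 shows that the hypotheses on degree and rank are needed, and examines GCQ.

## 2 A constant rank characterization of ACQ

Let the $f_i$ have degree at most $d$. Choose among them polynomials $q_1,\dots,q_k$ forming a basis of their span modulo constants, and set $q:=(q_1,\dots,q_k)$. Each $f_i$ is an affine function of $q$. Hence

$$C=q^{-1}(P)\tag{3}$$

for a polyhedron $P\subset\mathbb R^k$. Two classical degree estimates bound $k$ in terms of the rank.

**Lemma 1** *One has $k\le\min\{m,\ d^r+r-1\}$.*

*Proof* The Zariski closure $X$ of $q(\mathbb C^n)$ is irreducible, has dimension $r$, and lies in no affine hyperplane of $\mathbb C^k$. Therefore $\deg X\ge k-r+1$ [16, Corollary 18.12]. A generic affine subspace of codimension $r$ meets $X$ in $\deg X$ points, all belonging to $q(\mathbb C^n)$. Its preimage under $q$ thus has at least $\deg X$ irreducible components. This preimage is defined by $r$ equations of degree at most $d$, so Bézout's inequality [17] gives $\deg X\le d^r$. The bound $k\le m$ is obvious. □

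Fix $x\in C$, and put $g_j(x):=\nabla q_j(x)$ and $G_x:=\operatorname{span}\{g_1(x),\dots,g_k(x)\}$. Let $\mathcal F_x$ be the smallest linear space of polynomials in $z$ that

- contains all homogeneous components of $z\mapsto q_j(x+z)$, $j=1,\dots,k$, and
- is closed under differentiation along the vectors of $G_x$.

Define the subspace

$$W_x(z):=\{\nabla p(z)\mid p\in\mathcal F_x\}\subset\mathbb R^n.$$

A component of degree $e$ has at most $\binom{k+e-1}{k}$ nonconstant iterated derivatives along $g_1(x),\dots,g_k(x)$, itself included. Summing over $e\le d$ and over $j$ gives

$$\dim W_x(z)\le k\binom{k+d}{k+1}.$$

By Lemma 1, this dimension is bounded in terms of $r$ and $d$ alone.

**Definition 4** A direction $z$ is *regular* at $x$ if $\dim W_x(\cdot)$ is constant in a neighbourhood of $z$.

The dimension of $W_x(z)$ is maximal outside a proper algebraic subset of $\mathbb R^n$. Consequently, the regular directions are exactly those at which it is maximal, and they form an open dense set.

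**Theorem 1** *Let (1) be a polynomial system and $x\in C$.*

(i) *The regular directions belonging to $\Gamma_C(x)$ are dense in $\Gamma_C(x)$.*

(ii) *A regular direction $z$ belongs to $T_C(x)$ if and only if*

$$\exists\,t_\nu\downarrow0,\ w_\nu\to0\ \text{ such that }\ w_\nu\in W_x(z)\ \text{ and }\ x+t_\nu(z+w_\nu)\in C.\tag{4}$$

(iii) *ACQ holds at $x$ if and only if every regular direction $z\in\Gamma_C(x)$ satisfies (4).*

Assertion (i) needs proof because $\Gamma_C(x)$ may have empty interior. It is the reason for including the derivatives along $G_x$ in $\mathcal F_x$.

*Proof* (i) For $p\in\mathcal F_x$ and $g\in G_x$, Taylor's formula shows that $p(\cdot+g)\in\mathcal F_x$. Hence $W_x(z+g)\subset W_x(z)$. Replacing $g$ by $-g$ gives

$$W_x(z+g)=W_x(z),\qquad z\in\mathbb R^n,\ g\in G_x.\tag{5}$$

Let $z\in\Gamma_C(x)$ and choose regular directions $z_\nu\to z$. Write $z_\nu-z=a_\nu+b_\nu$ with $a_\nu\in G_x$ and $b_\nu\in G_x^\perp$. By (5), the directions $z+b_\nu$ are regular. They converge to $z$, and they belong to $\Gamma_C(x)$ because every $\nabla f_i(x)$ lies in $G_x$.

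(ii) Condition (4) obviously implies $z\in T_C(x)$. Conversely, let $x+t_\nu z_\nu\in C$ with $t_\nu\downarrow0$ and $z_\nu\to z$. Choose $p_1,\dots,p_\rho\in\mathcal F_x$ whose gradients at $z$ form a basis of $W_x(z)$, and set $\Phi:=(p_1,\dots,p_\rho)$. Since $z$ is regular, the constant rank theorem applies to a basis of $\mathcal F_x$. It gives a neighbourhood of $z$ on which every member of $\mathcal F_x$ is a function of $\Phi$.

The kernel of $\nabla\Phi(z)$ is $W_x(z)^\perp$. Thus the restriction of $\Phi$ to $z+W_x(z)$ is a local diffeomorphism onto a neighbourhood of $\Phi(z)$ in $\mathbb R^\rho$. For large $\nu$, we can therefore find $w_\nu\in W_x(z)$ with $w_\nu\to0$ and $\Phi(z+w_\nu)=\Phi(z_\nu)$.

Every member of $\mathcal F_x$ then takes the same value at $z+w_\nu$ as at $z_\nu$. This applies in particular to each homogeneous component of $q(x+\cdot)$, so

$$q(x+t(z+w_\nu))=q(x+tz_\nu)\quad\text{for all }t\in\mathbb R.$$

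Taking $t=t_\nu$ and using (3), we obtain (4).

(iii) This follows from (i), (ii) and the closedness of $T_C(x)$. □

Under RMFCQ, the constant rank theorem is applied to the constraints near $x$; see [21, Theorem 1]. Here it is applied in the space of directions, where constant rank holds on a dense subset of $\Gamma_C(x)$ without any assumption. Any failure of ACQ is therefore detected by one regular direction and a section of $C$ of bounded dimension.

*Example 1* Let $C:=\{x\in\mathbb R^3\mid x_3-x_1^2=0,\ x_1x_3-x_2^2\le0\}$. Then $\Gamma_C(0)=\{z\mid z_3=0\}$, and $\mathcal F_0$ is spanned by

$$1,\quad z_1,\quad z_3,\quad z_1^2,\quad z_1z_3-z_2^2.$$

A direction is regular exactly when $z_2\ne0$. Every regular $z\in\Gamma_C(0)$ satisfies (4) with $w_\nu=(0,0,t_\nu z_1^2)$, so ACQ holds at the origin. The direction $(1,0,0)$ is therefore tangent, but it violates (4). Hence regularity cannot be dropped from Theorem 1.

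At all other feasible points the gradients are linearly independent, so ACQ holds throughout $C$. However, at $(t,0,t^2)$ with small $t>0$, the violation is $t^3$ while the distance to $C$ is of order $t^{3/2}$. The error bound property and RMFCQ both fail at the origin. △

## 3 Verifying ACQ and its well-posedness

**Theorem 2** *Fix $r$. There is a polynomial time algorithm which, given a rational quadratic system (1) of rank at most $r$ and a rational point $\bar x\in C$, decides each of the following statements:*

(i) *ACQ holds at $\bar x$;*

(ii) *ACQ holds around $\bar x$;*

(iii) *ACQ holds at every point of $C$.*

Call a first-order formula over the reals *short* if its prenex form has a number of variables bounded in terms of $r$, and can be written down in polynomial time with its rational polynomials in dense form. The truth of short sentences is decidable in polynomial time [7, Chap. 14]. We shall express (i)–(iii) by such sentences.

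Two lemmas are needed. The first describes the image of a quadratic map. The perturbation and parametrization in its proof come from Grigoriev and Pasechnik [13], who built on [5]. We give the proof because we need the whole image, as well as the dependence on the coefficients.

**Lemma 2** *Let $\Psi=(\psi_1,\dots,\psi_K):\mathbb R^N\to\mathbb R^K$ have components of degree at most two, with $\psi_1(x)=\|x\|^2$. There are at most $N^{2K}$ rational maps from $\mathbb R^{2K+2}$ to $\mathbb R^N$ such that the union $\Xi$ of their ranges satisfies*

$$\Psi(\mathbb R^N)=\operatorname{cl}\Psi(\Xi).\tag{6}$$

*Their numerators and denominators are polynomials of degree at most $2N+1$ jointly in the arguments and the coefficients of $\Psi$, and each map has a common denominator. For fixed $K$ and rational $\Psi$, they are computable in polynomial time.*

*Proof* If $N\le K$, a coordinate projection onto $\mathbb R^N$ suffices. Let $N>K$. Set $\psi_0:=0$ and write $\nabla\psi_j(x)=A_jx+b_j$. For $j=0,\dots,K$, define

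$$D_j:=\operatorname{diag}(1^j,2^j,\dots,N^j),\qquad \psi_j^\varepsilon(x):=\psi_j(x)+\tfrac\varepsilon2\langle x,D_jx\rangle.$$

Put $A(\varepsilon,\lambda):=\sum_{j=0}^K\lambda_j(A_j+\varepsilon D_j)$ and $b(\lambda):=\sum_{j=0}^K\lambda_jb_j$.

Consider the set of $\tau\in\mathbb C$ for which $\sum_j\lambda_j(\tau A_j+D_j)$ has rank less than $N-K$ for some nonzero complex $\lambda$. It is the projection of a closed subvariety of $\mathbb C\times\mathbb P^K$, and hence is Zariski closed. It does not contain $0$, because a nonzero polynomial of degree at most $K$ vanishes at no more than $K$ of the points $1,\dots,N$. The set is therefore finite. Taking $\tau=1/\varepsilon$, we get, for all small $\varepsilon>0$,

$$\operatorname{rank}A(\varepsilon,\lambda)\ge N-K\quad\text{whenever }\lambda\ne0.\tag{7}$$

Let $J,J'\subset\{1,\dots,N\}$ have $N-K$ elements each. Assign to $(\varepsilon,\lambda,\omega)\in\mathbb R\times\mathbb R^{K+1}\times\mathbb R^K$ the vector $x$ whose coordinates outside $J'$ equal $\omega$ and which solves the rows indexed by $J$ of

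$$A(\varepsilon,\lambda)x+b(\lambda)=0.\tag{8}$$

This rational map is defined wherever the $J\times J'$ minor of $A(\varepsilon,\lambda)$ is nonzero. Cramer's rule gives the degree bound. For fixed $K$, the determinants involve a fixed number of variables and can be computed in polynomial time by interpolation.

To prove (6), fix $x\in\mathbb R^N$. For small $\varepsilon>0$, the sets

$$\{x'\mid\psi_j^\varepsilon(x')=\psi_j^\varepsilon(x),\ j=1,\dots,K\}$$

are nonempty, closed and uniformly bounded, since $\|x'\|^2\le\psi_1^\varepsilon(x')$. Let $x_\varepsilon$ minimize $\psi_0^\varepsilon$ on such a set. By the Fritz John conditions, $x_\varepsilon$ satisfies (8) with some $\lambda\ne0$. By (7), $x_\varepsilon\in\Xi$. Uniform boundedness gives $\Psi(x_\varepsilon)\to\Psi(x)$ as $\varepsilon\downarrow0$. This proves one inclusion in (6). The other holds because $\Psi$ is proper and so has a closed image. □

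When $K$ is bounded in terms of $r$, the relation $y\in\Psi(\mathbb R^N)$ is thus expressed by a short formula. It says that, for every $\delta>0$, there is $\zeta\in\mathbb R^{2K+2}$ at which one of the maps $X$ of the lemma is defined and satisfies $\|\Psi(X(\zeta))-y\|<\delta$.

Now let (1) be quadratic, and let $H_j$ be the Hessian of $q_j$. Then $W_x(z)$ is spanned by the $\kappa:=k^2+2k$ vectors

$$g_j(x),\qquad H_ig_j(x),\qquad H_iz\qquad(i,j=1,\dots,k),$$

which we list as $v_1,\dots,v_\kappa$. Let $\Psi(x,z)$ have the components

$$\|x\|^2+\|z\|^2,\qquad\|x\|^2,\qquad q_j(x),\qquad\langle a,Mb\rangle.\tag{9}$$

Here $a$ and $b$ run through $z,g_1(x),\dots,g_k(x)$, and $M$ runs through all products of at most $2k+2$ factors taken from $H_1,\dots,H_k$, including the identity. The $g_j$ are affine, so $\Psi$ is quadratic in $(x,z)$. The number of its components depends only on $k$.

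Regularity of $z$ compares it with all other directions in $\mathbb R^n$. The second lemma removes this quantifier, uniformly in $x$.

**Lemma 3** *Under the assumptions of Theorem 2, the statement "$z$ is regular at $x$" is expressed by a short formula in $\Psi(x,z)$.*

*Proof* For $j\le\kappa$, let $\chi_j(x,z)$ be the sum of the principal minors of order $j$ of the Gram matrix of $v_1,\dots,v_\kappa$. It is a polynomial in the components (9). It is nonnegative, and vanishes exactly when $\dim W_x(z)<j$. Set

$$\bar\chi_j(x):=\mathbb E\,\chi_j(x,\xi),$$

where $\xi$ is a standard Gaussian vector in $\mathbb R^n$. Then $\bar\chi_j(x)=0$ if and only if $\chi_j(x,\cdot)$ vanishes identically. Hence $z$ is regular at $x$ if and only if

$$\chi_j(x,z)=0\ \Longrightarrow\ \bar\chi_j(x)=0,\qquad j=1,\dots,\kappa.\tag{10}$$

It remains to express $\bar\chi_j$ through $\Psi$. Expand $\chi_j(x,\xi)$ as a signed sum of products of Gram entries. Each of $v_1,\dots,v_\kappa$ occurs at most twice in a product. Thus $\xi$ occurs at most $2k$ times, always in the form $H_i\xi$.

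By the Isserlis–Wick formula [18], the expectation of a product is a sum over the pairings of these occurrences, each paired $\xi\xi^T$ being replaced by the identity matrix. A pairing links the Gram entries into closed and open chains. A closed chain contributes the trace of a product of at most $2k$ Hessians, a rational number computable in polynomial time. An open chain contributes a factor $\langle g_i(x),Mg_{i'}(x)\rangle$. Here $M$ contains at most $2k$ Hessians from the occurrences of $\xi$, and at most one more from each end. This factor is among the components (9).

The number of terms and pairings depends only on $k$. Thus $\bar\chi_j(x)$ is a polynomial of bounded degree in $\Psi(x,z)$, computable in polynomial time, and (10) is the required formula. □

*Proof of Theorem 2* Translate $\bar x$ to the origin, and compute representation (3) by linear algebra. By Lemma 1, $k\le2^r+r-1$. By Theorem 1, $x$ is a feasible point at which ACQ fails if and only if there is $z$ such that

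(a) $x\in C$ and $z\in\Gamma_C(x)$;

(b) $z$ is regular at $x$;

(c) condition (4) fails.

Condition (a) is a Boolean combination of $O(m)$ linear conditions on the numbers $q_j(x)$ and $\langle g_j(x),z\rangle$. Condition (b) is covered by Lemma 3. Condition (4) says that, for every $\delta>0$, there are $t\in(0,\delta)$ and $\eta\in\mathbb R^\kappa$ with $\|\eta\|<\delta$ such that

$$\Big(q_j(x)+t\langle g_j(x),z_\eta\rangle+\tfrac{t^2}{2}\langle z_\eta,H_jz_\eta\rangle\Big)_{j=1}^k\in P,\qquad\text{where }z_\eta:=z+\sum_{i=1}^\kappa\eta_iv_i.$$

After expansion, the entries are polynomials in $t$, $\eta$ and the components (9); only products of at most three Hessians occur. Hence (a)–(c) hold together if and only if $\Psi(x,z)\in S$, for a set $S$ defined by a short formula.

By Lemma 2, the set $S\cap\Psi(\mathbb R^{2n})$ is also defined by a short formula. So is its projection onto the second coordinate, which is

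$$R:=\{\|x\|^2\mid x\in C,\ \text{ACQ fails at }x\}.$$

Statements (i), (ii) and (iii) mean, respectively, that $0\notin R$, that $0\notin\operatorname{cl}R$, and that $R=\emptyset$. These are short sentences. □

*Remark 1* For fixed $k$, the same proofs apply to (3) with any closed semialgebraic set $P\subset\mathbb R^k$ given by a quantifier-free formula with rational polynomials in dense form. One replaces $\Gamma_C(x)$ by $\{z\mid\nabla q(x)z\in T_P(q(x))\}$. This cone contains $T_C(x)$, is invariant under translations by $G_x^\perp$, and is described by a short formula in $\Psi(x,z)$. The versions of ACQ used for complementarity, second-order cone and semidefinite constraints are therefore covered, provided the constraint map is quadratic and has a fixed number of components.

## 4 Bounded rank and error bounds

Each $f_i$ is an affine function of $q$, so $\varphi=\pi\circ q$ for a finite convex polyhedral function $\pi$ on $\mathbb R^k$. The chain rule [29, Theorem 10.6] gives

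$$\partial\varphi(x)=\{\nabla q(x)^T\mu\mid\mu\in\partial\pi(q(x))\}.\tag{11}$$

For the error bound property, a known criterion already removes the alternation of quantifiers.

**Proposition 1** *Under the assumptions of Theorem 2, the error bound property at $\bar x$ is decidable in polynomial time.*

*Proof* Let $\bar x=0$. The function $\varphi$ is a maximum of finitely many smooth functions. By [23, Proposition 3.1], the property holds if and only if there is $\delta>0$ such that $\|v\|^2\ge\delta$ whenever $\|x\|^2\le\delta$, $\varphi(x)>0$ and $v\in\partial\varphi(x)$. (At interior points of $C$, both statements are trivial.) By (11), this condition involves $x$ only through $\|x\|^2$, $q(x)$ and the products $\langle g_i(x),g_j(x)\rangle$. The relation $\mu\in\partial\pi(y)$ is expressed by a short formula using the subgradient inequality. Lemma 2 now yields a short sentence. □

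When the error bound property fails, one asks which Hölder order remains. For one quadratic equation with linear constraints, order $1/2$ is available [25]. For convex quadratic inequalities, an order depending only on $m$ is available [32]. For general nonconvex systems, the estimates known to us are exponentially small in $n$; see [6,22]. With bounded rank, the dependence on $n$ is polynomial.

**Theorem 3** *There is an absolute constant $c$ such that every quadratic system (1) with real coefficients has an error bound of order $(2n)^{-ck}$ at every feasible point. Here $k\le\min\{m,\ 2^r+r-1\}$ is the number in (3).*

*Proof* Let the point be $0$. We may assume that $\varphi$ does not vanish identically near it. Consider the compact set

$$\Sigma:=\{(\varphi(x),\|v\|^2)\mid\|x\|\le1,\ v\in\partial\varphi(x)\}\subset\mathbb R^2.$$

We first bound the degrees in a description of $\Sigma$. For $\mu\in\mathbb R^k$, apply Lemma 2 to

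$$\Psi_\mu(x):=\big(\|x\|^2,\ q(x),\ \|\nabla q(x)^T\mu\|^2\big),$$

and call the resulting set $\Xi_\mu$. We claim that $(s,\sigma)\in\Sigma$ if and only if, for every $\delta>0$, there are $\rho\le1$, $y\in\mathbb R^k$, $\mu\in\partial\pi(y)$ and $x\in\Xi_\mu$ with

$$\pi(y)=s,\qquad\|\Psi_\mu(x)-(\rho,y,\sigma)\|<\delta.\tag{12}$$

Necessity follows from (6) and (11). For sufficiency, let $\delta\downarrow0$. The corresponding $x$, $y$ and $\mu$ stay bounded, and the graph of $\partial\pi$ is closed. A cluster point therefore shows that $(s,\sigma)\in\Sigma$.

Substitute for $x$ in (12) the rational maps of Lemma 2, and clear denominators. The coefficients of $\Psi_\mu$ have degree at most two in $\mu$, and the graphs of $\pi$ and $\partial\pi$ are finite unions of polyhedra. We obtain a formula for $\Sigma$ with one universal variable, followed by $O(k)$ existential variables, in which all polynomials have degree $O(n)$.

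Eliminating two quantifier blocks of sizes $k_1,k_2$ from a formula of degree $e\ge2$ produces polynomials of degree at most $e^{O(k_1)O(k_2)}$, however many polynomials occur [7, Theorem 14.16]. Thus $\Sigma$ has a quantifier-free description of degree at most $D:=(2n)^{c_0k}$, where $c_0$ is an absolute integer constant.

For small $s>0$, the function $h(s):=\min\{\sigma\mid(s,\sigma)\in\Sigma\}$ is well defined and semialgebraic. The nonsmooth Łojasiewicz inequality [9, Theorem 3.1] gives, near each point of $C$, an estimate $d(0,\partial\varphi(x))\ge\gamma\varphi(x)^\beta$ for $x\notin C$, with $\gamma>0$ and $\beta<1$. By compactness, one such estimate holds on the unit ball wherever $\varphi$ is positive and sufficiently small. Consequently, the Puiseux expansion of $h$ has the form

$$h(s)=\gamma_1s^a(1+o(1)),\qquad\gamma_1>0,\quad a<2.$$

The graph of $h$ lies in the boundary of $\Sigma$. Hence some nonzero polynomial of degree at most $D$ vanishes at $(s,h(s))$ for all small $s>0$. Two of its monomials must have the same order in $s$. Thus $a$ is rational with denominator at most $D$, and so $a\le2-1/D$.

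Set $\theta:=1/(2D)$. For some $\gamma_2>0$, we have shown that

$$d(0,\partial\varphi(x))\ge\gamma_2\varphi(x)^{1-\theta}\quad\text{for all }x\notin C\text{ near }0.$$

At these points, all subgradients of $\varphi^\theta$ have norm at least $\theta\gamma_2$. By the standard consequence of Ekeland's principle (see [11] or [23, (7)]), such a lower bound implies $d(x,C)\le\alpha\varphi(x)^\theta$ near $0$ for some $\alpha>0$. Taking $c:=c_0+1$ completes the proof. □

The next example adapts the classical chains of powers (cf. [20]) so that only a few quadratic equations are used.

*Example 2* Take variables $x_{j,i}$, where $1\le j\le p$ and $1\le i\le\ell$. Write $t_j:=x_{j,1}$, set $x_{j,\ell+1}:=t_{j+1}$ for $j<p$, and set $x_{p,\ell+1}:=0$. With further variables $\alpha_j,\beta_j$, consider the equations

$$\alpha_j=\sum_{i=1}^\ell x_{j,i}^2,\qquad\beta_j=2\sum_{i=1}^\ell x_{j,i}x_{j,i+1}-t_j\alpha_j\qquad(j=1,\dots,p),\tag{13}$$

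$$\sum_{j=1}^p\Big(\sum_{i=1}^\ell x_{j,i+1}^2-t_j\beta_j\Big)=0.\tag{14}$$

These are $m=2p+1$ quadratic equations in $n=p(\ell+2)$ variables. Under (13), the left side of (14) equals

$$\sum_{j,i}(x_{j,i+1}-t_jx_{j,i})^2.$$

It vanishes only if $x_{j,i}=t_j^i$, $t_{j+1}=t_j^{\ell+1}$ and $t_p^{\ell+1}=0$. Hence $C=\{0\}$.

For small $t>0$, put $t_1:=t$, make all the squares except the last one vanish, and define $\alpha_j,\beta_j$ by (13). The resulting point tends to $0$ with $t$. Its distance to $C$ is at least $t$, and its violation is $t^{2(\ell+1)^p}$. Every error bound at $0$ therefore has order

$$\theta\le\tfrac12\,(n/p-1)^{-p},\qquad p=(m-1)/2.$$

In particular, three quadratic equations can force $\theta\le1/(2n-2)$. Unused variables and repeated constraints do not affect the order. Together with Theorem 3, this shows that, for fixed $m\ge3$ and large $n$, the worst order is $n^{-\Theta(m)}$. △

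## 5 Robustness and the limits of verification

Neither the rank bound nor the degree bound in Theorem 2 and Proposition 1 can be removed unless P = NP. In both examples below, the error bound property is evident in the positive case, and ACQ fails in the negative case.

*Example 3* For the system $x\ge0$, $-\langle x,Ax\rangle\le0$, one has $T_C(0)=C$ and $\Gamma_C(0)=\mathbb R^n_+$. Thus ACQ holds at $0$ exactly when $A$ is copositive. This is coNP-hard to decide [27].

Next, let $F$ be a rational cubic form and $\gamma$ a rational number. Consider the three constraints

$$\alpha=\|x\|^2,\qquad\beta=F(x),\qquad\beta^2\le\gamma\alpha^3,$$

of degree at most three in $(x,\alpha,\beta)$. At the origin, the linearized cone is $\{\alpha=\beta=0\}$. The tangent cone is its subset on which $F(x)^2\le\gamma\|x\|^6$. Thus ACQ holds exactly when $\max_{\|x\|=1}F(x)^2\le\gamma$. This is coNP-hard to decide, by Nesterov's formula for the stability number of a graph [28]. △

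We turn to GCQ. Recall that $\forall\mathbb R$ is the class of problems reducible in polynomial time to deciding universal sentences over the reals. It contains coNP, and its complementary class is denoted by $\exists\mathbb R$; see [30]. Let

$$\mathcal L:=\{\xi\in\mathbb R^3\mid-\xi_1\le0,\ \xi_2^2+\xi_3^2-\xi_1^2\le0\}.$$

**Theorem 4** *There is an absolute constant $m_0$ such that the following assertions hold for rational quadratic systems with at most $m_0$ constraints.*

(i) *Deciding whether GCQ holds around the origin is $\forall\mathbb R$-hard, and hence coNP-hard.*

(ii) *The following problem reduces in polynomial time to deciding whether GCQ holds at the origin: given rational $N\times3$ matrices $M_1,\dots,M_p$, decide whether $v=0$ is the only solution of $M_j^Tv\in\mathcal L$, $j=1,\dots,p$.*

*Proof* We begin with two observations.

First, it suffices to construct a fixed number of constraints that are fixed polynomials in a fixed number of quadratic functions. Indeed, introduce a new variable and a defining equation for each of these functions and each intermediate product. This gives a quadratic system with a fixed number of constraints. The new equations define the graph of a polynomial map $Y$, and their linearizations define the graph of $\nabla Y(x)$. The injection $z\mapsto(z,\nabla Y(x)z)$ maps the old tangent and linearized cones onto the new ones. GCQ says that the linearized cone is the closed convex hull of the tangent cone, so it is preserved at corresponding points. In the constructions below, $Y(0)=0$.

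Second, for a list $u=(u_1,\dots,u_p)$ of numbers or vectors, set

$$\Delta(u):=\Big(\sum_j\|u_j\|^2\Big)\Big(\sum_jj^2\|u_j\|^2\Big)-\Big(\sum_jj\|u_j\|^2\Big)^2=\sum_{i<j}(i-j)^2\|u_i\|^2\|u_j\|^2.$$

This is a fixed polynomial in three quadratic forms. It is nonnegative, and vanishes exactly when at most one $u_j$ is nonzero.

(i) Suppose that $p$ ordered triples of indices from $\{1,\dots,N\}$ are given. For $a=(a_1,\dots,a_N)\in(\mathbb R^3)^N$, let $A_j(a)$ be the $3\times3$ matrix whose columns are the vectors named by the $j$th triple. Call $a$ a *realization* if $\det A_j(a)>0$ for all $j$. Deciding whether a realization exists is $\exists\mathbb R$-hard, since this includes the realizability problem for uniform oriented matroids of rank three [26,31].

For $u\in\mathbb R^p$ and $s,w\in\mathbb R$, put

$$h_1(u,s):=\Delta(u)+\Big(\sum_ju_j-s\Big)^4,\qquad h_2(a,u):=\det\Big(\sum_ju_jA_j(a)\Big).$$

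Define $C$, in the variables $(a,u,s,w)$, by

$$s\ge0,\qquad w\ge0,\qquad s(h_1-s^4w)\le0,\qquad s(h_2-s^3w)\le0.\tag{15}$$

The nine matrix entries in $h_2$ are bilinear in $(a,u)$, so the first observation applies. The nonnegative form $h_1$ vanishes exactly when $u=se_j$ for some coordinate vector $e_j$. The set $C$ contains $C_0:=\{s=0,\ w\ge0\}$. There are three kinds of feasible points $x=(a,u,s,w)$.

If $s>0$, the direction of increasing $w$ verifies MFCQ.

If $s=0$ and $u\ne0$, then $h_1(u,0)>0$. The first and third linearized constraints force the $s$-component of a direction to vanish. Thus $\Gamma_C(x)\subset T_{C_0}(x)\subset T_C(x)$, and ACQ holds.

If $s=0$ and $u=0$, the gradients of the last two constraints vanish, so

$$\Gamma_C(x)=T_{C_0}(x)+\mathbb R_+(0,0,1,0).\tag{16}$$

Suppose that no realization exists. At a point of the third kind, choose $j$ with $\det A_j(a)\le0$. The ray $\{(a,te_j,t,w)\mid t\ge0\}$ is feasible. Its direction, together with $T_{C_0}(x)$, generates the convex cone (16). Hence GCQ holds at every point of $C$.

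Suppose instead that $a$ is a realization. We claim that $C=C_0$ near $(a,0,0,0)$. Otherwise there are feasible points $(a_\nu,u_\nu,s_\nu,w_\nu)$ converging to it with $s_\nu>0$. Let $(u,s)$ be a cluster point of $(u_\nu,s_\nu)/\|(u_\nu,s_\nu)\|$. Divide the last two inequalities in (15) by $s_\nu$. Homogeneity and $w_\nu\to0$ then give

$$h_1(u,s)\le0,\qquad h_2(a,u)\le0.$$

Since $(u,s)\ne0$ and $s\ge0$, the first inequality implies $u=se_j$ with $s>0$. The second gives $\det A_j(a)\le0$, a contradiction.

By (16), GCQ fails at $(a,0,0,0)$. Every $\tau a$ with $\tau>0$ is again a realization, so such points accumulate at the origin. Thus GCQ holds around the origin if and only if no realization exists.

(ii) Take variables $y\in\mathbb R^N$ and $u=(u_1,\dots,u_p)\in(\mathbb R^3)^p$. Consider the inequalities

$$\Delta(u)\le0,\qquad\Big\|y+\sum_jM_ju_j\Big\|^2\le0,$$

together with the two inequalities expressing $\sum_ju_j\in\mathcal L$. Multiply each of the four by $\|y\|^2$, and let $C$ be the resulting feasible set. The first observation applies again.

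The set $C$ is a closed cone. It consists of the subspace $\{y=0\}$ and of the points for which a single block $u_j$ is nonzero, $u_j\in\mathcal L$ and $y=-M_ju_j$. Since $\mathcal L$ is self-dual,

$$T_C(0)^\circ=C^\circ=\{(v,0)\mid M_j^Tv\in\mathcal L,\ j=1,\dots,p\}.$$

All constraint gradients vanish at the origin, so $\Gamma_C(0)^\circ=\{0\}$. The assertion follows. □

*Remark 2* The problem in (ii) includes the comparison of sums of square roots. For positive integers $a_j$ and $b$, the system

$$\big((a_j+1)t,\ (a_j-1)t,\ 2v_j\big)\in\mathcal L\ \text{ for all }j,\qquad\Big(\sum_jv_j-bt,\ 0,\ 0\Big)\in\mathcal L$$

has a nonzero solution $(t,v)$ exactly when $\sum_j\sqrt{a_j}\ge b$. We know of no polynomial time algorithm for this comparison; see [3]. The exact complexity of GCQ at a single point, for a fixed number of quadratic constraints, is not determined here.

These results also bear on the second order analysis in [21, Sect. 5]. There, a generalized equation involving the Fréchet normal cone $T_C(x)^\circ$ is replaced locally by its Karush–Kuhn–Tucker system. The identity behind that step is $T_C(x)^\circ=\Gamma_C(x)^\circ$ for all feasible $x$ near $\bar x$. For rational quadratic systems of sufficiently large fixed rank, Theorem 4 shows that deciding this identity is coNP-hard. For every fixed rank, Theorem 2 decides in polynomial time the sufficient condition immediately preceding it in (2). By Example 1, that condition is strictly weaker than both RMFCQ and the error bound property.
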